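# Oja's Subspace Algorithm Turns White Noise into Spectral Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the long-run distribution of the subspace computed by Oja's algorithm, with a constant learning rate $\gamma$, when the training patterns are the successive windows of length $n$ of a complex white Gaussian noise. Independent patterns with the same law would leave this subspace uniformly distributed. We prove that overlapping patterns drive it to a line spectrum. For every rank and every $\epsilon>0$ there is a number $K$, independent of $n$ and $\gamma$, such that the whole subspace lies within squared distance $\epsilon$ of the span of $K$ sinusoids, except during an expected fraction $\epsilon$ of the time. This holds from any initialization, for all $\gamma\le 1/(n\log^K n)$, over any horizon of at least $K\log n/(n\gamma^2)$ iterations. It applies to the orthonormalized algorithm and, up to a stretched exponential horizon, to the Subspace Network Learning (SNL) algorithm. The effect does not vanish with the learning rate, so the independence assumption fails at leading order. The proof establishes complete localization, uniformly in the dimension, for a product of random Toeplitz matrices.

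# 1 Introduction

Oja's algorithms [1], [2] estimate the dominant invariant subspace of a covariance matrix recursively. In spectral analysis they are fed by a tapped delay line, and a sinusoid is declared present when its frequency vector is close to the estimated subspace. To interpret such an output, one needs the distribution of this subspace when successive patterns overlap, and first of all its distribution when no signal is present.

Delmas and Cardoso [3] obtained the asymptotic distribution of the estimated projection matrix for a fixed dimension, a fixed eigenvalue gap and a small learning rate. It is Gaussian, and temporal correlation changes only its covariance. In an autoregressive example of dimension three, they found a difference of about 12 dB between delay-line patterns and independent patterns of the same law. Such differences are ignored by the independence assumption, which is customary in adaptive filtering when the learning rate is small [4], [5]. Later work has supplied finite-sample rates [6], [7], [8], rates for Markovian data [9], statistical inference [10] and gap-free bounds [7], [11]. These results compare the estimate with the eigenspaces of the covariance matrix, and give no information when that matrix is the identity.

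The purpose of this paper is to show that, for a long delay line, the overlap changes the nature of the asymptotic distribution. Under white noise, independent patterns spread the subspace evenly over all $n$ frequencies. Overlapping patterns concentrate it on a bounded number of random frequencies, however small the learning rate is.

The mechanism is as follows. The fluctuations of the periodogram give each frequency its own random gain, and these gains multiply over time, which concentrates energy. The finite window leaks energy between frequencies, which disperses it. For a spectrum spread over $m$ frequencies both effects have rate of order $1/m$, so scaling alone does not decide between them. We show that concentration prevails, and then that it leaves no diffuse component.

Section 2 presents the algorithms, the main theorem and related work. Section 3 recalls three general results and analyzes a limiting matrix diffusion. Section 4 transfers the analysis to the algorithms and proves the theorem, whose consequences are discussed in Section 5. The lemmas are proved in the Appendix.

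The following notation is used. The superscript $H$ is the conjugate transpose, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathrm i^2=-1$. In matrix products, later factors stand on the left. Positive constants $c,C$ may change from line to line. They may depend on fixed ranks and on an exponent $p$ introduced below, but never on $n$ or $\gamma$. Symbols introduced inside a proof are local to it.

# 2 The algorithms and the main result

## 2.1 Oja's algorithms on a delay line

Let $(s_k)_{k\in\mathbb Z}$ be independent circular complex Gaussian variables of unit variance. The patterns are
$$x_k=(s_k,s_{k-1},\dots,s_{k-n+1})^T,\qquad \mathrm E\,x_kx_k^H=I .$$
The initial $n\times r$ matrix $W_0$ has orthonormal columns and is independent of $s_1,s_2,\dots$. The orthonormalized algorithm is
$$W_k=\mathrm{orth}\,[(I+\gamma x_kx_k^H)W_{k-1}],\tag{2.1}$$
and the SNL algorithm is
$$W_k=W_{k-1}+\gamma(I-W_{k-1}W_{k-1}^H)x_kx_k^HW_{k-1}.\tag{2.2}$$
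With $y_k=W_{k-1}^Hx_k$, equation (2.2) factors as
$$W_k=(I+\gamma_kx_kx_k^H)\,W_{k-1}\,(I-\gamma y_ky_k^H),\qquad \gamma_k=\frac{\gamma}{1-\gamma\|y_k\|^2}.\tag{2.3}$$
Both algorithms therefore move the range of $W_{k-1}$ by $I+\gamma_kx_kx_k^H$, with $\gamma_k=\gamma$ for (2.1). We denote by $P_k$ the orthogonal projector onto the range of $W_k$.

## 2.2 Line spectra

Frequencies $\xi$ belong to $\mathbb R/n\mathbb Z$, and $|\xi|$ is the distance to $0$ on this circle. Put
$$e_\xi=n^{-1/2}\big(e^{-2\pi\mathrm i a\xi/n}\big)_{0\le a<n},\qquad \Pi_\xi=e_\xi e_\xi^H,\qquad \hat w(\xi)=e_\xi^Hw .$$
Let $\mathcal G=\frac12\mathbb Z/n\mathbb Z$, a grid of $2n$ points. For a trigonometric polynomial $f$ of degree less than $2n$ in $2\pi\xi/n$, and any $L\ge2n$,
$$\int f(\xi)\,d\xi=\frac12\sum_{j\in\mathcal G}f(j)=\frac nL\sum_{l=1}^Lf(nl/L).\tag{2.4}$$
In particular $\frac12\sum_j\Pi_j=I$. Hence $\frac12\sum_je_j^HPe_j=r$ for an orthogonal projector $P$ of rank $r$. The energy of $P$ outside its $K$ strongest frequencies is
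$$\Delta_K(P)=\min_{S\subset\mathcal G,\ |S|\le K}\ \frac12\sum_{j\notin S}e_j^HPe_j .$$
If $S$ attains this minimum, every unit vector $w$ in the range of $P$ satisfies
$$\Big\|w-\frac12\sum_{j\in S}\hat w(j)e_j\Big\|^2\le\Delta_K(P).$$

**Theorem 1** *For every $r\ge1$ and $\epsilon\in(0,1)$ there is an integer $K=K(r,\epsilon)$ with the following property. If*
$$n>r,\qquad 0<\gamma\le\frac1{n(\log n)^K},\qquad k\ge\frac{K\log n}{n\gamma^2},$$
*then, for every initialization, algorithm (2.1) satisfies*
$$\frac1k\sum_{l=0}^{k-1}\Pr\big[\Delta_K(P_l)>\epsilon\big]\le\epsilon .\tag{2.5}$$
*The SNL algorithm also satisfies (2.5), provided that $k\le\exp(n^{c_1})$, where $c_1>0$ is an absolute constant.*

A horizon is imposed on the SNL algorithm because its boundedness rests on a bound for $\gamma\|x_k\|^2$ [12], which Gaussian patterns eventually violate.

## 2.3 Connections with other work

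Spurious oscillations are a familiar concern in batch singular spectrum analysis [13]. For a single random Toeplitz matrix, Sen and Virág [14] determined the top eigenvalue and conjectured that the eigenvectors are localized in frequency. Our grid $\mathcal G$ corresponds to the circulant embedding that they use. For products of matrices, Pikovsky and Politi [15] described the localization of Lyapunov vectors by numerical and heuristic arguments.

The closest rigorous results known to us concern directed polymers and other products of nonnegative matrices [16]–[20]. We borrow two ideas from them. The first is to bound a growth rate by a fractional moment and an entropy comparison, as in Comets [16]. Our leakage kernel corresponds to the marginal Cauchy case studied by Wei [17]. The second, due to Bates and Chatterjee [18] and extended by Bates [19], is to exclude diffuse mass because it would grow faster than the whole system.

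Those proofs use positive path weights and an infinite lattice. Here the amplitudes are complex and can cancel, the state is a subspace, and the estimates must be uniform in $n$ after arbitrarily long times. Lemmas 2 and 3 address these points.

# 3 Asymptotic analysis of the limiting diffusion

## 3.1 A short review of three general results

**Hypercontractivity** [21, Chs. 5–6]. A Hilbert-valued element $Y$ of the $d$-th Wiener chaos satisfies $(\mathrm E\|Y\|^4)^{1/4}\le3^{d/2}(\mathrm E\|Y\|^2)^{1/2}$. A centered quadratic form in Gaussian variables exceeds $u$ times its standard deviation, in modulus, with probability at most $Ce^{-cu}$.

**Small values of polynomials** [22, Theorem 8]. A real polynomial $Q$ of degree at most $d$ in Gaussian variables satisfies, with an absolute constant,
$$\mathrm E\big(|Q|^{1/d}\big)\,\Pr[|Q|\le a]\le Ca^{1/d}.\tag{3.1}$$
This passes to $L^2$ limits of such polynomials.

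**Strong approximation** [23]. Let $\chi_l$ be i.i.d., centered, of unit variance, with a moment generating function finite near $0$. They can be coupled with independent standard Gaussian variables $\zeta_l$ so that
$$\Pr\Big[\max_{m\le L}\Big|\sum_{l\le m}(\chi_l-\zeta_l)\Big|>C\log L+u\Big]\le Ce^{-cu}.\tag{3.2}$$

## 3.2 The diffusion and its moments

Let $B_j$, $j\in\mathcal G$, be independent real Brownian motions, and consider the Itô equation
$$dM_t=2^{-1/2}\sum_{j\in\mathcal G}\Pi_jM_t\,dB_j(t),\qquad M_0=I .\tag{3.3}$$
One unit of time will correspond to $1/(n\gamma^2)$ iterations. We write $M_{s,t}=M_tM_s^{-1}$. The process $M_t$ is a martingale, and $\mathrm E\|M_tw\|^2=e^t\|w\|^2$. Its law is invariant under frequency shifts by elements of $\mathcal G$, which only relabel the $B_j$.

Let $F(\xi)=|e_\xi^He_0|^2=\sin^2(\pi\xi)/(n\sin(\pi\xi/n))^2$ be the Fejér kernel, and let $q(\xi)=(1+|\xi|)^{-2}$. Then $F\le Cq$ and $q*q\le Cq$, both on the circle and on the grid. For $1<p\le2$ we have $\sum_jq(j)^{p/2}\le C$. For a vector $w$ and a random matrix $X$, define
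$$|w|_p=\Big(\sum_{j\in\mathcal G}|\hat w(j)|^p\Big)^{1/p},\qquad \mathcal N_p(X)=\sup_{|w|_p=1}\big(\mathrm E|Xw|_p^p\big)^{1/p}.$$

Iterating (3.3) expands $M_t$ over words $(j_1,\dots,j_d)$. The term of a word is $2^{-d/2}\Pi_{j_d}\cdots\Pi_{j_1}$ times an iterated Itô integral. These integrals are orthogonal and have second moment $t^d/d!$. A nonempty word therefore contributes
$$\frac{t^d}{2^dd!}\,\|Xe_{j_d}\|^2\,F(j_d-j_{d-1})\cdots F(j_2-j_1)\,|\hat w(j_1)|^2\tag{3.4}$$
to $\mathrm E\|XM_tw\|^2$, for any fixed $X$ with $n$ columns.

Let $M_t^{\ge d}$ be the sum over words of length at least $d$, with $d\in\{1,2\}$ and $t\le1$. By (3.4),
$$\mathrm E|e_i^HXM_t^{\ge d}w|^2\le Ct^d\sum_{l,j}|e_i^HXe_l|^2\,q(l-j)\,|\hat w(j)|^2 .$$
We apply Jensen's inequality and the subadditivity of $u^{p/2}$, and sum over $i$. For any square matrix $X$ independent of $M_t$, this gives
$$\mathcal N_p(XM_t^{\ge d})\le Ct^{d/2}\max_l\big(\mathrm E|Xe_l|_p^p\big)^{1/p}.\tag{3.5}$$
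Consequently $N_n(t):=\mathcal N_p(M_t)$, which is nondecreasing and submultiplicative, satisfies $1\le N_n(t)\le C^t$ for integer $t$. Applying (3.5) to $M_t-I=\sum_{m<t}M_{m+1,t}(M_{m,m+1}-I)$ yields, for integer $t\ge1$,
$$N_n(t)\le Ct\,\big(\mathrm E|M_te_0|_p^p\big)^{1/p}.\tag{3.6}$$

## 3.3 Growth rates of volumes

Let $v_1,\dots,v_r$ be an orthonormal basis of the range of $P$, and put
$$\Psi=v_1\wedge\dots\wedge v_r,\qquad \mathrm{vol}(X,P)=\|Xv_1\wedge\dots\wedge Xv_r\|.$$
Let $c_j^*$ be exterior multiplication by $e_j$ and let $c_j$ be its adjoint. The operator $D_{ij}=c_i^*c_j$ is the derivation of the exterior algebra induced by $e_ie_j^H$. We write $D_j=D_{jj}$, which is an orthogonal projector.

Since $\Pi_j$ has rank one, $\wedge^r(I+u\Pi_j)=I+uD_j$. Hence $\wedge^rM_t$ solves (3.3) with $D_j$ in place of $\Pi_j$. Itô's formula gives
$$d\log\mathrm{vol}(M_t,P)=\frac12\Big(r-\sum_j\pi_j^2\Big)dt+2^{-1/2}\sum_j\pi_j\,dB_j,\tag{3.7}$$
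where $\pi_j\in[0,1]$ is the squared norm of the projection of $e_j$ on the range of $M_tP$, and $\sum_j\pi_j=2r$. The drift is bounded by $r/2$, and the quadratic variation rate by $r$.

The first lemma shows that the typical growth rate is below the mean square rate $1/2$, uniformly in $n$.

**Lemma 1** *There are absolute constants $c_0\in(0,1]$ and $C$ such that $\mathrm E\log\|M_te_0\|\le(\frac12-c_0)t+C$ for all $n\ge2$ and $t\ge0$.*

For tuples $\mathbf i,\mathbf j\in\mathcal G^d$, put $q(\mathbf i-\mathbf j)=\prod_aq(i_a-j_a)$ and
$$Z_{\mathbf j}(X)=\sum_{\mathbf i\in\mathcal G^d}q(\mathbf i-\mathbf j)\,\|Xe_{i_1}\wedge\dots\wedge Xe_{i_d}\|^2,\qquad Z_\emptyset=1 .$$
Since $\sum_jD_j=2d\,I$ on $d$-vectors,
$$\nu(\mathbf j)=\frac{|\langle e_{j_1}\wedge\dots\wedge e_{j_r},\Psi\rangle|^2}{2^rr!}$$
is a probability on $\mathcal G^r$, with first marginal $e_j^HPe_j/(2r)$. Given $j_2,\dots,j_r$, the law of $j_1$ has the form $\frac12|\hat v(j)|^2$ for a unit vector $v$ in the range of $P$. It is therefore at most $\frac12e_j^HPe_j$. Set
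$$Z(X,P)=\sum_{\mathbf j\in\mathcal G^r}\nu(\mathbf j)Z_{\mathbf j}(X).$$
The next lemma bounds a volume from below by this sum of positive terms: one unit of time suffices to prevent cancellations.

**Lemma 2** *For every $\alpha>0$ there is $\eta=\eta(\alpha,r)>0$ such that, for all $n\ge2$, all deterministic $X$ and all $P$,*
$$\Pr\big[\mathrm{vol}(XM_1,P)^2\ge\eta\,Z(X,P)\big]\ge1-\alpha .$$

Now fix $\sigma\in(0,\frac12]$ and $p=1+\sigma$. Any sequence of dimensions $n\to\infty$ has a subsequence along which $N_n(t)$ converges to some $N(t)$ for every integer $t$. We work along such a subsequence. By submultiplicativity,
$$N(t)=e^{\Lambda t+o(t)}\quad\text{for some }\Lambda\in[0,\infty).\tag{3.8}$$
The rate $\Lambda$ is defined by a moment, so it could be due to rare events. However, leakage at distance $m$ has amplitude of order $1/m$, and among $m$ distant frequencies one sees events of probability $1/m$. A moment of order close to one is therefore typical.

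**Lemma 3** *For every $d\ge1$, with $t$ ranging over the integers,*
$$\lim_{t\to\infty}\ \limsup_n\ \max_{\mathbf j\in\mathcal G^d}\ \Pr\big[Z_{\mathbf j}(M_t)<e^{2d(\Lambda-7\sigma)t}\big]=0 .$$

Diffuse energy, on the other hand, grows at the full rate $1/2$.

**Lemma 4** *Fix $t,r,\epsilon$. Let $0\le\theta_j\le r/K$ and $\epsilon/(2r)\le\sum_j\theta_j\le1$. With probability $1-O(1/K)$, uniformly in $n$ and $\theta$, every exterior product $\Xi$ of $r-1$ vectors satisfies*
$$\sum_j\theta_j\|M_te_j\wedge\Xi\|^2\ge\frac\epsilon{4r}\,e^t\,\|\Xi\|^2 .$$

**Proposition 1** *Let $K\to\infty$ along the subsequence. For every large enough integer $t$, and then for all large enough $n$, every projector $P$ of rank $r$ satisfies*
$$\mathrm E\log\mathrm{vol}(M_t,P)\ge t\,r(\Lambda-8\sigma).\tag{3.9}$$
*If moreover $\Delta_K(P)>\epsilon$, then*
$$\mathrm E\log\mathrm{vol}(M_t,P)\ge t\big[r(\Lambda-8\sigma)+\tfrac12-\Lambda\big].\tag{3.10}$$

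*Proof.* Fix $\alpha>0$, and let $X=M_{1,t}$ and $t'=t-1$. By Lemma 3 and Markov's inequality, with probability at least $1-\alpha$ the tuples with $Z_{\mathbf j}(X)\ge e^{2r(\Lambda-7\sigma)t'}$ carry at least half of $\nu$. In that case
$$Z(X,P)\ge\tfrac12e^{2r(\Lambda-7\sigma)t'}.$$

Suppose that $\Delta_K(P)>\epsilon$, and let $S$ be the set of the $K$ strongest frequencies. Then $\nu(j_1\notin S)>\epsilon/r$, and $e_j^HPe_j\le2r/K$ outside $S$. The tuples $\mathbf j'=(j_2,\dots,j_r)$ such that $\nu(j_1\notin S\mid\mathbf j')\ge\epsilon/(2r)$ have mass at least $\epsilon/(2r)$. To each of them we apply Lemma 4 with $\theta_j=1_{j\notin S}\,\nu(j\mid\mathbf j')$, and, if $r>1$, Lemma 3 with $d=r-1$. With probability at least $1-\alpha$, both conclusions hold on half of this mass. Keeping only the terms with $i_1=j_1$, we get
$$Z(X,P)\ge\Big(\frac\epsilon{4r}\Big)^2e^{t'}e^{2(r-1)(\Lambda-7\sigma)t'}.$$

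Now apply Lemma 2 conditionally on $X$. With probability at least $1-2\alpha$, $\log\mathrm{vol}(M_t,P)$ exceeds the right side of (3.9), respectively (3.10), by at least $\sigma t-O(1)$. By (3.7) its second moment is $O(t^2)$, so the exceptional event costs $O(t\sqrt\alpha)$ in expectation. We choose $\alpha$ small and then $t$ large. ∎

Taking $r=1$ and $P=\Pi_0$ in (3.9), and comparing with Lemma 1, gives
$$\tfrac12-\Lambda\ge c_0-8\sigma .\tag{3.11}$$

# 4 Extension to the discrete algorithms

## 4.1 A coupling that is uniform in the dimension

Put $\mu=n\gamma$ and $\ell=\log(1/\gamma)$. We consider sequences of parameters such that
$$n\to\infty,\qquad\mu\to0,\qquad\ell=\mu^{-o(1)},\qquad\text{and, for SNL, }\ \ell\le n^{c_1}.\tag{4.1}$$

We modify the SNL algorithm so that it skips any pattern with $\gamma\|x_k\|^2>1/4$, setting $\gamma_k=0$ for that step. A given pattern is skipped with probability at most $2^ne^{-1/(8\gamma)}\le e^{-1/(16\gamma)}$. With probability tending to one, the modification thus has no effect before time $\exp(n^{c_1})$. For a pattern that is not skipped, and $G=I-\gamma y_ky_k^H$,
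$$W_k^HW_k-I=G(W_{k-1}^HW_{k-1}-I)G+\gamma^2(\|x_k\|^2-\|y_k\|^2)y_ky_k^H .$$
If $W_{k-1}^HW_{k-1}\le2I$, the right side is at most $I-\gamma(2-\gamma\|x_k\|^2)y_ky_k^H\le I$. By induction, $\|W_k\|^2\le2$ and $\gamma_k\le2\gamma$ for all $k$. The last factor of (2.3) is then an invertible contraction, and $W_k$ keeps rank $r$.

Fix an integer $t\ge1$ and a starting time $k_0\ge n$, and set
$$g=\frac\gamma{1+\gamma},\qquad h=\frac1{\lceil\mu^{-1/2}\rceil},\qquad L=\Big\lceil\frac h{ng^2}\Big\rceil,\qquad\tau=\frac{tL}h\sim\frac t{n\gamma^2}.$$
Let $U^{(m)}$ be the product of the matrices $(1+\gamma)^{-1}(I+\gamma_kx_kx_k^H)$ over $k_0+m\tau<k\le k_0+(m+1)\tau$.

**Lemma 5** *Assume (4.1). On an enlarged probability space there is a filtration $\mathcal F_m$, containing the history up to time $k_0+m\tau$, and there are $\mathcal F_{m+1}$-measurable matrices $M^{(m)}$ and $\tilde U^{(m)}$ with the following properties. The matrix $M^{(m)}$ is independent of $\mathcal F_m$ and has the law of $M_t$. For fixed $p\in(1,2]$ and $a>0$, eventually and uniformly in $m$, $k_0$ and the initialization,*
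$$\Pr[\tilde U^{(m)}\ne U^{(m)}]\le\frac1n,\qquad \mathrm E\big[\,|(\tilde U^{(m)}-M^{(m)})w|_p^p\ \big|\ \mathcal F_m\big]\le(\log n)^{-a}|w|_p^p$$
*for every $\mathcal F_m$-measurable vector $w$.*

## 4.2 Proof of Theorem 1

Suppose that every $K$ admits a counterexample $(n,\gamma,k,W_0)$. Since $\Delta_K=0$ when $K\ge2n$, we have $n\to\infty$ with $K$. The hypotheses of the theorem imply (4.1). Take $\sigma=c_0\epsilon/(80r)$ and $p=1+\sigma$. Pass to a subsequence along which the algorithm is the same and (3.8) applies. Fix $t$ so large that Proposition 1 holds and that, eventually,
$$1+r\big(2+\log(2N_n(t))\big)\le t\,r(\Lambda+\sigma).\tag{4.2}$$
Let $m_0=\lceil\log n\rceil$, $P^{(m)}=P_{k_0+m\tau}$ and $Y_m=\log\mathrm{vol}(M^{(m)},P^{(m)})$. Below, "with high probability" means with probability tending to one, uniformly in $k_0$.

*Upper bound.* By Lemma 5, each factor $\tilde U^{(m)}$ multiplies $(\mathrm E|w|_p^p)^{1/p}$ by at most $2N_n(t)$. Also $\|X\|\le\sum_j|Xe_j|_p$ for any $X$. By Markov's inequality, with high probability,
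$$\prod_{m<m_0}\mathrm{vol}(U^{(m)},P^{(m)})\le\|U^{(m_0-1)}\cdots U^{(0)}\|^r\le\big[n^2(2N_n(t))^{m_0}\big]^r .$$
Next use (3.7), and Lemma 5 with exponent $2$. With high probability, for all $m<m_0$ and all vectors $v$ of an orthonormal basis of the range of $P^{(m)}$,
$$e^{Y_m}\ge\frac1{\log n},\qquad\|M^{(m)}v\|\le\log n,\qquad\|(U^{(m)}-M^{(m)})v\|\le(\log n)^{-r-1}.$$
The volumes under $U^{(m)}$ and $M^{(m)}$ then differ by $O((\log n)^{-2})$, so their logarithms differ by at most $1$. By (4.2), with high probability,
$$\sum_{m<m_0}Y_m\le m_0\,t\,r(\Lambda+\sigma).\tag{4.3}$$

*Lower bound.* Let $f$ be the fraction of the indices $m<m_0$ for which $\Delta_K(P^{(m)})>\epsilon$. Proposition 1 and (3.11) give
$$\sum_{m<m_0}\mathrm E[Y_m\mid\mathcal F_m]\ge m_0\,t\,\big[r(\Lambda-8\sigma)+(c_0-8\sigma)f\big].$$
By (3.7) the conditional variances of the $Y_m$ are bounded, so this sum differs from $\sum Y_m$ by $o(m_0)$ in probability. Comparison with (4.3) shows that, with high probability,
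$$f\le\frac{10r\sigma}{c_0-8\sigma}\le\frac\epsilon4 .$$

Hence $\mathrm Ef\le\epsilon/2$ eventually, for every $k_0\ge n$. Summing over $n\le k_0<k$ gives
$$\sum_{l<k}\Pr[\Delta_K(P_l)>\epsilon]\le\frac{\epsilon k}2+n+m_0\tau .$$
Finally $n+m_0\tau=O(tk/K)=o(k)$, and undoing the modification of the SNL algorithm adds $o(k)$. So (2.5) holds eventually, which is a contradiction. ∎

# 5 Analysis of the results

Firstly, suppose that the patterns are independent, with the same marginal law, and that $W_0$ is uniformly distributed. By unitary invariance $P_k$ is uniform for every $k$, and $e_j^HP_ke_j$ has the Beta$(r,n-r)$ law. For fixed $r$ it follows that
$$\max_je_j^HP_ke_j=O(\log n/n)\quad\text{in probability},$$
and $\Delta_K(P_k)\to r$ for every fixed $K$. In contrast, $\Delta_K(P)\le\epsilon\le\frac12$ implies $\max_je_j^HPe_j\ge1/K$. A peak detector calibrated on independent patterns therefore has, on a delay line, a long-run false alarm rate tending to one as $n\to\infty$. This holds for algorithm (2.1) with, for instance, $\gamma\le n^{-1-\delta}$ and any fixed $\delta>0$.

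Secondly, every stationary regime of (2.1) in the range of the theorem satisfies $\Pr[\Delta_K(P)>\epsilon]\le\epsilon$. Since $\Delta_K$ is continuous, so does every weak limit of these distributions as $\gamma\to0$ at fixed $n$. The conclusion thus holds in the order of limits used in [3], with $K$ independent of $n$.

Finally, the sign of $\gamma$ plays no role in the proof for (2.1). With $|\gamma|$ in its hypotheses, the theorem also covers the orthonormalized minor subspace algorithm. For $r=1$ it then describes the direction of the weight error of a noiseless LMS filter with white input.

# 6 Conclusion

On a long delay line, Oja's algorithms convert white noise into a subspace that is essentially spanned by a bounded number of sinusoids. This holds for every rank, and for all learning rates below $1/n$ by a polylogarithmic factor.

The proof uses compactness and gives no numerical value of $K$. It also relies on invariance under frequency shifts, so it does not cover real or colored inputs. The smoothed SNL algorithm of [3], and learning rates of exact order $1/n$, are not treated.

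# Appendix

**Proof of Lemma 1.** Let $a=e^{-4/n}$, and define
$$\phi(\xi)=\frac1n\sum_{m\in\mathbb Z}a^{|m|}e^{2\pi\mathrm im\xi/n}=\frac{1-a^2}{n|1-ae^{2\pi\mathrm i\xi/n}|^2},\qquad R_\xi=\int\phi(\xi-\eta)\Pi_\eta\,d\eta .$$
Then $cq\le\phi\le Cq$ and $\int\phi=\mathrm{Tr}R_\xi=1$, so $0\le R_\xi^2\le R_\xi\le I$. Put $b=\int\phi^2=\frac1n\sum_ma^{2|m|}=\frac1n\coth(4/n)\ge\frac14$. We have
$$\mathrm{Tr}R_\xi^2=\frac1n\sum_m\Big(1-\frac{|m|}n\Big)_+a^{2|m|}\ge b\Big(1-\frac1{n\sinh(8/n)}\Big)\ge\frac78b .\tag{A.1}$$

Let $w=e^{-t/2}M_te_0$ and $f=|\hat w|^2$. Put $u(\xi)=w^HR_\xi w=(\phi*f)(\xi)$ and $v(\xi)=w^HR_\xi^2w\le u(\xi)$. For $0<\delta\le1/8$, set
$$Q_\xi=R_\xi-4\delta R_\xi^2,\qquad\tilde u=w^HQ_\xi w=u-4\delta v,\qquad V=\int u^{1-\delta},\qquad\tilde V=\int\tilde u^{1-\delta}.$$
All error terms below have absolute constants.

By (2.4), the drift of $\tilde u(\xi)$ is $F*u-u-4\delta\,\psi*f+4\delta v$. Here $\psi(\xi)=e_0^HR_\xi^2e_0$ satisfies $0\le\psi\le\phi*F\le Cq$ and $\int\psi=\mathrm{Tr}R_0^2$. The quadratic variation rate of $\tilde u(\xi)$ is $4\int z(\eta)^2d\eta$, where $z(\eta)=\mathrm{Re}\,w^HQ_\xi\Pi_\eta w$. Expanding $\int(z(\eta)-\tilde u\,\phi(\xi-\eta))^2d\eta\ge0$ gives
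$$\int z^2\ge2\tilde u\,w^HQ_\xi R_\xi w-b\tilde u^2=\tilde u\,\big(2v-bu+O(\delta)u\big).$$
In Itô's formula for $\tilde u^{1-\delta}$ the terms in $v$ cancel. Since $\tilde u^{-\delta}=u^{-\delta}(1+O(\delta^2))$, and $F*u$ and $\psi*f$ are $O(u)$, we obtain
$$\frac{\text{drift of }\tilde V}{1-\delta}\le\int u^{-\delta}(F*u-u)-4\delta\int u^{-\delta}\,\psi*f+2\delta bV+O(\delta^2)V .\tag{A.2}$$

From $cq\le\phi\le Cq$ we get $u(\xi)/u(\eta)\le C(1+|\xi-\eta|)^2$. Thus $(u(\xi)/u(\eta))^\delta$ equals $1$ up to $O(\delta)(1+|\xi-\eta|)^{1/2}$, and equals $1+\delta\log(u(\xi)/u(\eta))$ up to $O(\delta^2)(1+|\xi-\eta|)^{1/2}$. These errors are integrable against $q$. If $|\chi|\le Cq$, the first expansion gives $\int u^{-\delta}\chi*f=(\int\chi+O(\delta))\int u^{-\delta}f$. Comparing with the case $\chi=\phi$, for small $\delta$,
$$\int u^{-\delta}\,\chi*f=\Big(\int\chi+O(\delta)\Big)V .\tag{A.3}$$
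The symmetry of $F$, the second expansion and the log-sum inequality give
$$\int u^{-\delta}(F*u-u)=\delta\iint F(\zeta)\,u(\xi)^{1-\delta}\log\frac{u(\xi)}{u(\xi+\zeta)}\,d\xi\,d\zeta+O(\delta^2)V\le\delta\int u^{-\delta}\,\chi*f+O(\delta^2)V,$$
with $\chi=\phi\cdot(\log\phi-F*\log\phi)$. Now
$$\log\phi-F*\log\phi=\sum_{m\ne0}a^{|m|}\min\Big(\frac1n,\frac1{|m|}\Big)e^{2\pi\mathrm im\xi/n}.$$
This function is bounded by $1/2$, so $|\chi|\le Cq$. By Parseval's identity, $\int\chi\le b$.

By (A.1) and (A.3), the right side of (A.2) is at most
$$\delta V\big(b-\tfrac72b+2b+O(\delta)\big)\le-\delta V/16$$
for a small absolute $\delta$. As $\tilde V\le V$, the process $e^{ct}\tilde V$ is a nonnegative supermartingale, with initial value at most $C\int q^{1-\delta}\le C$. Finally $u\le\|w\|^2=\int u$, so $2\tilde V\ge V\ge\|w\|^{2-2\delta}$. Hence $\mathrm E\|w\|^{2-2\delta}\le Ce^{-ct}$, and Jensen's inequality concludes the proof. ∎

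**Proof of Lemma 2.** For $\mathbf j\in\mathcal G^d$, write $D_{\mathbf j}=D_{j_1}\cdots D_{j_d}$ and $c^*_{\mathbf j}=c^*_{j_1}\cdots c^*_{j_d}$, and let $c_{\mathbf j}$ be the adjoint of $c^*_{\mathbf j}$. For an operator $A$ on $r$-vectors, define
$$a_d(A)=\sum_{\mathbf j\in\mathcal G^d}\|AD_{\mathbf j}\Psi\|^2,\qquad\beta_d(A)=\sum_{\mathbf i,\mathbf j\in\mathcal G^d}q(\mathbf i-\mathbf j)\|Ac^*_{\mathbf i}c_{\mathbf j}\Psi\|^2,\qquad\beta=\sum_{d=0}^r\beta_d .$$
Note that $\beta_d=0$ for $d>r$, and that $\beta_r(\wedge^rX)=2^rr!\,Z(X,P)$. We first prove
$$a_d(A)\le C^d\beta(A),\qquad\beta(A)\le C\sum_{d\le4r}a_d(A).\tag{A.4}$$

Since $[D_{ij},c_l^*]=(e_j^He_l)c_i^*$,
$$D_{ij}\,c^*_{\mathbf i}c_{\mathbf j}=c^*_{(\mathbf i,i)}c_{(\mathbf j,j)}+\sum_{b=1}^d(e_j^He_{i_b})\,c^*_{\mathbf i[b\to i]}c_{\mathbf j},$$
where $\mathbf i[b\to i]$ is $\mathbf i$ with $i_b$ replaced by $i$. Put $\beta_d^+(A)=\sum_{i,j}q(i-j)\beta_d(AD_{ij})$. The triangle inequality and $q*F*q\le Cq$ give, for $d\le r$,
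$$\big|\beta_d^+(A)^{1/2}-\beta_{d+1}(A)^{1/2}\big|\le C\beta_d(A)^{1/2}.\tag{A.5}$$
In particular $\sum_j\beta(AD_j)\le C\beta(A)$. As $a_{d+1}(A)=\sum_ja_d(AD_j)$, the first part of (A.4) follows by induction.

For the second part, we claim that every seminorm $\lambda$ on operators satisfies
$$\sum_{i,j}q(i-j)\lambda(D_{ij})^2\le C\sum_{m\le4}\ \sum_{\mathbf j\in\mathcal G^m}\lambda(D_{\mathbf j})^2 .\tag{A.6}$$
The terms with $i=j$ are immediate. If $i-j$ is not an integer, then $q(i-j)\le CF(i-j)$. The passage from matrices to derivations preserves commutators, so
$$(e_i^He_j)D_{ij}=\tfrac12[D_i,D_j]+\tfrac12[D_i,[D_i,D_j]]+F(i-j)D_i .$$
Each word in these commutators determines $\{i,j\}$, and $\sum_jF(j)^2\le2$. This bounds the corresponding terms of (A.6) by words of length at most three.

If $i-j$ is a nonzero integer, then $e_j^He_i=0$. With $j'=j+\frac12$ we have $D_{ij}=[D_{ij'},D_j]/(e_{j'}^He_j)$, and $|e_{j'}^He_j|\ge2/\pi$. We apply the preceding case to the seminorm $G\mapsto(\sum_l\lambda([G,D_l])^2)^{1/2}$. This proves (A.6).

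By (A.5), $\beta_{d+1}\le2\beta_d^++C\beta_d$. Applying (A.6) to $\lambda(G)=\beta_d(AG)^{1/2}$, we get by induction $\beta_d\le C\sum_{m\le4d}a_m$ for $d\le r$. This completes (A.4).

Now take $A=\wedge^rX$. We may assume $\beta(A)>0$, and scale $X$ so that $\beta(A)=1$. The vector $Y=A(\wedge^rM_1)\Psi$ has norm $\mathrm{vol}(XM_1,P)$. Its chaos components $Y_d$ satisfy $\mathrm E\|Y_d\|^2=a_d(A)/(2^dd!)$.

For $m\ge4r$, let $Q=\|\sum_{d\le m}Y_d\|^2$. By (A.4) and hypercontractivity, $\mathrm EQ\ge c$ and $\mathrm EQ^2\le C$, uniformly in $m$. The Paley–Zygmund inequality then gives $\mathrm EQ^{1/(2m)}\ge c$. Let $u=(m!)^{-1/4}$. By (3.1) in degree $2m$ and Chebyshev's inequality,
$$\Pr[\|Y\|\le u]\le\Pr[Q\le4u^2]+u^{-2}\sum_{d>m}\frac{C^d}{d!}\le C(m!)^{-1/(4m)}+\frac{C^m}{\sqrt{m!}}.$$
The right side tends to zero. Choose $m$ so that it is at most $\alpha$, and take $\eta=u^2$. ∎

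**Proof of Lemma 3.** Put $R=\lceil e^{\sigma t}\rceil$. Throughout, $n$ is large compared with $t$. For a random function $z$ on $\mathcal G$, write $\|z\|_{(p)}=(\mathrm E\sum_j|z(j)|^p)^{1/p}$. For a random vector $w$, $\|w\|_{(p)}$ means $\|\hat w\|_{(p)}$.

*Step 1: the moment is produced locally.* Let $\mathcal A=\{j:|j|\le R'\}$, with $R'\in\{1,\dots,R\}$. Let $M^{\mathcal A}$ solve (3.3) with the sum restricted to $\mathcal A$. It is the conditional expectation of $M$ given $(B_j)_{j\in\mathcal A}$. Put
$$w_m=M_m^{\mathcal A}e_0,\qquad\omega(j)=\sum_{l\notin\mathcal A}q(l-j)^{p/2},\qquad\Gamma_m=\sum_{j\in\mathcal A}\omega(j)\,\mathrm E|e_j^HM_me_0|^p .$$
By Jensen's inequality, $\Gamma_m$ is nondecreasing in $m$ and dominates the same sum with $w_m$ in place of $M_me_0$.

We sum (3.4) first over the words contained in $\mathcal A$, and then over the words having a letter outside $\mathcal A$. This gives
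$$\mathrm E|e_i^H(M_1^{\mathcal A}-I)w|^2\le C\sum_{j\in\mathcal A}q(i-j)|\hat w(j)|^2,$$
$$\mathrm E|e_i^H(M_1-M_1^{\mathcal A})w|^2\le C\sum_{l\notin\mathcal A}\sum_jq(i-l)q(l-j)|\hat w(j)|^2 .$$
We take powers $p/2$ as in (3.5). The first bound shows that $\|1_{\mathcal A^c}(\hat w_{m+1}-\hat w_m)\|_{(p)}^p\le C\Gamma_m$. Also $\|1_{\mathcal A^c}\hat e_0\|_{(p)}^p\le C\omega(0)\le C\Gamma_0$. Hence
$$\|1_{\mathcal A^c}\hat w_m\|_{(p)}\le C(m+1)\Gamma_m^{1/p}.$$
The second bound and $\omega\le C$ then give
$$\|(M_{m,m+1}-M^{\mathcal A}_{m,m+1})w_m\|_{(p)}\le C(m+1)\Gamma_m^{1/p}.$$

Let $z=1_{\mathcal A}\hat w_t$, and let $\mathcal E=\|\widehat{M_te_0}-z\|_{(p)}$. From
$$M_te_0-w_t=\sum_{m<t}M_{m+1,t}(M_{m,m+1}-M^{\mathcal A}_{m,m+1})w_m$$
we obtain $\mathcal E\le Ct\sum_{m\le t}N_n(t-m)\Gamma_m^{1/p}$.

For $j\in\mathcal A$ we have $\omega(j)\le C(1+R'-|j|)^{-\sigma}$. The average of $\Gamma_m$ over $R'$ is therefore at most $CR^{-\sigma}N_n(m)^p$. By concavity and (3.8), some choice of $R'$ gives
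$$\mathcal E\le R^{-\sigma/p}e^{\Lambda t+o(t)},\qquad\text{and then, by (3.6),}\qquad\|z\|_{(p)}\ge e^{\Lambda t-o(t)}.\tag{A.7}$$

*Step 2: choice of a level.* Let $\zeta$ be the $\ell^p$ norm of $z$. Since $|\mathcal A|\le5R$, we have $\mathrm E\zeta^2\le CRe^t\le Ce^{2t}$. As $p\le3/2$, the events $\zeta>e^{5t}$ and $\zeta<e^{-t}$ contribute $O(e^{-t/2})$ to $\mathrm E\zeta^p$. This is negligible by (A.7). Dividing the remaining range into $6t$ intervals of ratio $e$, we find $y\le e^{5t}$ such that $\kappa=\Pr[\zeta\ge y]$ satisfies
$$\kappa y^p\ge e^{p\Lambda t-o(t)},\qquad\text{and hence}\qquad\kappa y\ge e^{(\Lambda-5\sigma)t-o(t)}.\tag{A.8}$$

*Step 3: independent trials.* Let $m=\lceil t/\kappa\rceil$. By (A.8), $m$ is bounded in terms of $t$. For large $n$ we can choose $dm$ pairwise disjoint translates $i+\mathcal A$, so that each $j_a$ has its own family of $m$ centers $i$ within distance $CmR$. Each center carries a translate $z^{(i)}$ of $z$, which approximates $\widehat{M_te_i}$. These functions have disjoint supports and are independent.

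With probability at least $1-de^{-t}$, each family contains a center $i_a$ such that $z^{(i_a)}$ has $\ell^p$ norm at least $y$. The probability that any of the $dm$ approximation errors exceeds $y/(2d)$ in $\ell^p$ is at most
$$\frac{Cm\,\mathcal E^p}{y^p}\le\frac{Ct\,\mathcal E^p}{\kappa y^p}\le e^{-\sigma^2t+o(t)}.$$

Outside these exceptional events, consider a combination $\sum_a\alpha_aM_te_{i_a}$. On the arc corresponding to the largest $|\alpha_a|$, its transform has $\ell^p$ norm at least $\frac y2\max_a|\alpha_a|$. The arc has at most $5R$ points, so the matrix with columns $M_te_{i_a}$ has smallest singular value at least $cy/\sqrt R$. The single term $\mathbf i=(i_1,\dots,i_d)$ now gives
$$Z_{\mathbf j}(M_t)\ge\Big(\frac{cy}{mR^{3/2}}\Big)^{2d}\ge\exp\big(2d(\Lambda-\tfrac{13}2\sigma)t-o(t)\big).$$
This exceeds the required bound for large $t$. ∎

**Proof of Lemma 4.** Let $\Sigma_t=e^{-t}M_t(\sum_j\theta_j\Pi_j)M_t^H$. Then $\|\Sigma_0\|\le2r/K$ and $\mathrm{Tr}\Sigma_0^2\le2r/K$. Put $\kappa_t=\frac12\sum_j(e_j^H\Sigma_te_j)^2\le\mathrm{Tr}\Sigma_t^2$.

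By Itô's formula, $\mathrm{Tr}\Sigma_t$ is a martingale with quadratic variation rate $4\kappa_t$, and $\mathrm{Tr}\Sigma_t^2$ has drift $4\kappa_t$. Hence $\mathrm E\,\mathrm{Tr}\Sigma_t^2$ and $\mathrm{Var}(\mathrm{Tr}\Sigma_t)$ are at most $2re^{4t}/K$. With probability $1-O(1/K)$, therefore,
$$\mathrm{Tr}\Sigma_t\ge\frac\epsilon{3r},\qquad\|\Sigma_t\|\le\frac\epsilon{12r^2}.$$
Let $Q$ be the projector onto the span of the factors of $\Xi$. The sum in the lemma equals $e^t\|\Xi\|^2\,\mathrm{Tr}((I-Q)\Sigma_t)$, and this trace is at least $\epsilon/(4r)$. ∎

**Proof of Lemma 5.** Call an event *overwhelming* if its complement has probability $O(\gamma^a)$ for every $a$. Constants may now depend on $t$, but the exponents in factors $\ell^C$ are absolute. Note that $2n\le L\le\gamma^{-2}$ eventually.

Let $\|X\|_*$ be the largest row or column sum of the array $\frac12|e_i^HXe_j|$, $i,j\in\mathcal G$. This norm is submultiplicative. By Schur's test it dominates the operator norm for each $|\cdot|_p$.

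*Step 1: ordered products.* For matrices $X_1,\dots,X_L$, put $[X]=\max_\omega\|\sum_ke^{\mathrm ik\omega}X_k\|_*$, where $\omega$ ranges over the multiples of $\pi/L$. The discrete Fourier transform gives
$$1_{k>l}=\sum_\omega b_\omega e^{\mathrm i(k-l)\omega}\quad(|k-l|<L),\qquad\sum_\omega|b_\omega|\le C\ell .\tag{A.9}$$
Using this $m-1$ times, we see that the term of order $m$ in $\prod_k(I+X_k)$ has norm at most $(C\ell)^{m-1}[X]^m$. The same bound holds multilinearly. So, when $[X],[X']\le c/\ell$,
$$\Big\|\prod_k(I+X_k)-\prod_k(I+X_k')\Big\|_*\le C[X-X'],\tag{A.10}$$
and the terms of order at least three sum to at most $C\ell^2[X]^3$.

*Step 2: Fourier sums of the patterns.* Let $A_k=x_kx_k^H-I$, and sum over $m\le L$ consecutive indices. By Wick's formula, $e_i^H(\sum_ke^{\mathrm ik\omega}A_k)e_j$ has variance
$$\sum_d(m-|d|)_+\Big(1-\frac{|d|}n\Big)_+^2e^{2\pi\mathrm id\xi/n},\qquad\xi=i-j+\frac{n\omega}{2\pi}.$$
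The coefficients sum to at most $2mn$, and their second differences have $\ell^1$ norm at most $C(1+m/n)$. The variance is thus at most $Cn(m+n)q(\xi)$. Row and column sums of $q^{1/2}$ are $O(\log n)$. The tail bound for quadratic forms and a union bound give
$$\Big\|\sum_ke^{\mathrm ik\omega}A_k\Big\|_*\le\ell^C\sqrt{n(m+n)}.\tag{A.11}$$
This holds for the maximum over any $\gamma^{-O(1)}$ choices of $\omega$ and of the interval, both with overwhelming probability and in $L^4$.

*Step 3: the SNL correction.* The factors of $U^{(m)}$ are $I+gA_k+\vartheta_kx_kx_k^H$. For (2.1), $\vartheta_k=0$. For SNL, no pattern is skipped with overwhelming probability, and then $0\le\vartheta_k\le2\gamma^2\|y_k\|^2$.

Consider a run of at most $n$ steps, beginning at step $k_1+n$. Let $X$ have as columns the patterns from step $k_1+1$ to the end of the run. By (A.11), $\|X\|^2\le n\ell^C$. Define the row vectors
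$$z_k=x_k^H\prod_{k_1<l<k}(I+\gamma_lx_lx_l^H)\,W_{k_1}=x_k^HW_{k_1}+\sum_{k_1<l<k}\gamma_l\,(x_k^Hx_l)\,z_l .$$
By (2.3), $\|y_k\|\le\|z_k\|$. By (A.9), the strictly lower triangular part of $X^HX$ has spectral norm at most $n\ell^C$. Since $\gamma n\ell^C\to0$, the recursion gives $\sum_k\|z_k\|^2\le n\ell^C$.

Within the run, $x_k$ is independent of $W_{k_1}$, so $\|x_k^HW_{k_1}\|\le\ell$ with overwhelming probability. Also $\|X^Hx_k\|\le\|X\|^2$. The recursion and the Cauchy–Schwarz inequality then give $\|z_k\|\le(1+\mu\sqrt n)\ell^C$. Consequently, over the run,
$$\Big(\sum_k\vartheta_k^2\Big)^{1/2}\le\gamma^2n\,(n^{-1/2}+\mu)\,\ell^C .$$
On the run, $\vartheta_k$ is a combination of $n$ exponentials $e^{\mathrm ik\omega}$ whose coefficients have $\ell^1$ norm bounded by this quantity. By (A.11) and $\|I\|_*\le C\log n$, each exponential contributes at most $n\ell^C$ times its coefficient. A block of $L$ steps consists of at most $2L/n$ runs. So, with overwhelming probability,
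$$[\vartheta\,xx^H]\le h\,(n^{-1/2}+\mu)\,\ell^C .\tag{A.12}$$

*Step 4: one block.* Divide the $\tau$ steps into $t/h$ blocks of length $L$. In a block with new samples $s_1,\dots,s_L$, define $\tilde x_k$ and $\tilde A_k$ by reading the sample indices modulo $L$. This changes only the first $n-1$ patterns, which are again consecutive windows of a white sequence. By (A.11),
$$[g\tilde A]\le\sqrt h\,\ell^C,\qquad[gA-g\tilde A]\le\mu\,\ell^C .$$
By Step 1 and (A.12), the true product over the block is $I+S_1+S_2+R$, where
$$S_1=g\sum_k\tilde A_k,\qquad S_2=g^2\sum_{l<k}\tilde A_k\tilde A_l,$$
and $\|R\|_*\le h\rho$ with overwhelming probability. Here $\rho=\mu^{1/4}\ell^C$ for (2.1), and $\rho=(\mu^{1/4}+n^{-1/2})\ell^C$ for SNL. We choose $c_1\in(0,1)$ so that $n^{-1/2}\ell^C\le n^{-1/4}$ under (4.1).

The matrices $S_1$ and $S_2$ depend only on the new samples. They are centered, because $\mathrm E\tilde A_k\tilde A_l=\mathrm E(\tilde x_k^H\tilde x_l)\,\mathrm E(\tilde x_k\tilde x_l^H)=0$ for $k\ne l$. Moreover $\mathcal N_p(S_2)\le h\ell^C$ by Steps 1 and 2.

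Let $\hat s_l$ be the unitary discrete Fourier transform of the new samples. The variables $|\hat s_l|^2$ are independent standard exponentials, and Parseval's identity gives
$$S_1=gn\sum_{l=1}^L(|\hat s_l|^2-1)\,\Pi_{nl/L}.$$
Couple the variables $|\hat s_l|^2-1$ with Gaussian variables $\zeta_l$ as in (3.2), and put $T=\sqrt{hn/L}\sum_l\zeta_l\Pi_{nl/L}$. By (2.4), $T$ has the law of $2^{-1/2}\sum_j\Pi_jB_j(h)$. Sample the Brownian paths conditionally on this sum being $T$, and let $G$ be the resulting solution of (3.3) at time $h$. The extra randomness is taken independent from block to block.

Bernstein's inequality in $L^1$ gives
$$\sum_i\int|\partial_\xi(e_i^H\Pi_\xi e_j)|\,d\xi\le2\pi\sum_i\int|e_i^H\Pi_\xi e_j|\,d\xi\le C\log^2n,$$
and $\|\Pi_\xi\|_*\le C\log n$. We also have $gn=\sqrt{hn/L}\,(1+O(1/L))$. Summation by parts and (3.2) therefore yield $\mathcal N_p(S_1-T)\le\mu\ell^C$. By (3.5), $\mathcal N_p(G-I-T)\le Ch$ and $\mathcal N_p(G-I)\le C\sqrt h$.

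The product over block $b$ thus has the form $G_b+J_b+R_b$. The pair $(G_b,J_b)$ is independent of the past, $\mathrm EJ_b=0$, and $\mathcal N_p(J_b)\le h\ell^C$. Put $R_b'=R_b1_{\|R_b\|_*\le h\rho}$, and define
$$M^{(m)}=\prod_bG_b,\qquad\tilde U^{(m)}=\prod_b(G_b+J_b+R_b').$$
Then $\tilde U^{(m)}=U^{(m)}$ with overwhelming probability.

*Step 5: accumulation of the errors.* We work conditionally on $\mathcal F_m$. Let $u_b$ be the image of $w$ under the first $b$ factors of $\tilde U^{(m)}$, and let $\delta_b=u_b-G_b\cdots G_1w$. Then
$$\delta_b=G_b\delta_{b-1}+v_b,\qquad v_b=(J_b+R_b')u_{b-1}.$$
Put $f_b(x)=\mathrm E|M_{t-bh}x|_p^p$. Then $f_b(x)\ge|x|_p^p$ and $\mathrm Ef_b(G_bx)=f_{b-1}(x)$. By Hölder's inequality and $N_n(t)\le C$, the derivative $f_b'$ is $(p-1)$-Hölder for the norm $|\cdot|_p$, uniformly in $n$, and it vanishes at $0$. Therefore
$$f_b(\delta_b)\le f_b(G_b\delta_{b-1})+f_b'(\delta_{b-1})v_b+C|(G_b-I)\delta_{b-1}|_p^{p-1}|v_b|_p+C|v_b|_p^p .$$
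The contribution of $J_b$ to the linear term has mean zero. With $\rho'=\rho+h^{(p-1)/2}\ell^C$, the inequalities of Hölder and Young give
$$\mathrm Ef_b(\delta_b)\le\mathrm Ef_{b-1}(\delta_{b-1})+Ch\rho'\big(\mathrm E|\delta_{b-1}|_p^p+\mathrm E|u_{b-1}|_p^p\big).$$
Since $\mathrm E|u_b|_p^p\le C(\mathrm E|\delta_b|_p^p+|w|_p^p)$, Gronwall's lemma yields $\mathrm E|\delta_{t/h}|_p^p\le C\rho'|w|_p^p$. By (4.1), $\rho'$ is eventually smaller than any negative power of $\log n$. ∎
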